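# Myopic Congestion-Aware Routing Can Destabilize α-Fair Networks at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sending each arriving flow, unsplit, along the path of least marginal cost is asymptotically optimal on every topology when flows have fixed rates and exponential durations. We ask whether this rule is safe for TCP-like flows, which carry a fixed amount of data and share bandwidth α-fairly. We prove that it is not. For every finite α > 0 and every ε > 0, we construct a network with prescribed candidate paths, Poisson arrivals and unit-mean exponential file sizes in which uniform hashing loads no link above a fraction ε of its capacity. In that network, sending each flow to its cheapest or fastest path makes the number of flows tend to infinity almost surely. We also show what the failure depends on. If ongoing flows reselect the cheapest path at any positive rate, every network with load below one is stable. Without reselection, for α > 1 and paths of at most L links, cheapest-path routing is stable at loads below $L^{-1/\alpha}$. The counterexamples are therefore large, and we make no instability claim for any particular datacenter topology.**

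***Index Terms*—Load balancing, online routing, bandwidth sharing, flow-level stability, Markov chains, fluid limits.**

## I. Introduction

A congestion-aware load balancer inspects the paths available to a new flow, picks the least congested one, and keeps the flow there. Shafiee and Ghaderi [1] gave this design a strong justification. In their model each flow holds a fixed bandwidth for an exponential time. They proved that the myopic rule, which picks the path of least marginal cost, is asymptotically optimal on every topology without splitting, migration or knowledge of the traffic.

The reason for not splitting flows is TCP. A TCP flow, however, has no fixed bandwidth or duration. It has a file to send, and it stays longer when its path is congested. Routing then affects departures, and the first question is whether the network keeps up with its traffic at all.

Two neighboring designs do keep up. Under α-fair sharing, fixed routing is stable whenever no link is overloaded [2], [3]. Coordinated multipath transport is stable whenever some split of the traffic fits [4]. The myopic rule seems to lie between them, since it uses more information than the first and imitates the second one flow at a time. We show that it nevertheless guarantees no positive fraction of capacity.

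### A. Related Work

The α-fair model of congestion control is due to Kelly, Maulloo and Tan [5] and Mo and Walrand [6]. It includes proportional fairness (α = 1) and the usual model of TCP with equal round-trip times (α = 2). Ferragut and Paganini [7] proposed sending each new connection to its cheapest route in this model. To our knowledge, stability of that rule was known only for special topologies, such as parallel bottleneck links. Theorem 1 shows that it fails in general.

Other failures of adaptive routing have different causes. Wang, Li, Low and Doyle [8] exhibit route oscillations for persistent sources that move all their traffic at once. Key and Massoulié [4] show that uncoordinated parallel connections can waste capacity. Here each decision moves one flow and uses exact, current prices. Path reselection for persistent users was studied by Key, Massoulié and Towsley [9].

Instability through growing oscillations goes back to Rybko and Stolyar [10]. Instability at arbitrarily low load is known for FIFO networks [11], [12], and FIFO can be unstable even when routes may be chosen [13]. In our setting the service discipline is stable under every feasible fixed routing, so the routing rule is responsible. Our method, which chooses prices and rates first and then finds constraints that make them optimal, resembles Afriat's revealed-preference construction [14].

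### B. Contributions

- **Instability at arbitrarily low load.** For every finite α > 0, there are networks in which the myopic rule is transient although uniform hashing over the same paths has arbitrarily small load (Theorem 1). This concerns the Markov chain itself. An unstable fluid solution alone would not prove it [15].
- **Three safeguards.** Stability is guaranteed by sampling few paths at sufficiently low uniform load, by reselecting paths at any positive rate at load below one, or, for α > 1, by keeping the load below $L^{-1/\alpha}$ (Theorem 2).
- **A method of construction.** We reduce the existence of a growing oscillation to an inequality for one periodic function. We then add a flow type that makes the oscillation robust, and build a network around it.

### C. Notations

We write $|Y|$ for the sum of the coordinates of $Y$, and $\|u\|$ for the distance from $u$ to the nearest integer. Integrals without limits are over one period. Smooth means $C^\infty$.

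## II. Model and Problem Statement

### A. Network and Traffic Model

The network is a finite graph whose links $l$ have capacities $c_l>0$. As in [1], each flow type $j$ has a set $R_j$ of candidate paths specified by the operator. Paths of different types are indexed separately. Type-$j$ flows arrive as a Poisson process of rate $\lambda_j>0$. File sizes are independent and exponential with mean one.

Let $Y_r$ be the number of flows on path $r$. Fix $\alpha\in(0,\infty)$, and let $U(x)=x^{1-\alpha}/(1-\alpha)$, with $U=\log$ if $\alpha=1$. The path rates $\psi(Y)$ solve

$$\max \sum_{r:Y_r>0}Y_r\,U(\psi_r/Y_r)\quad\text{subject to}\quad \sum_{r\ni l}\psi_r\le c_l\ \ \forall l, \tag{1}$$

with $\psi_r=0$ on empty paths. Flows leave path $r$ at rate $\psi_r(Y)$. The function $\psi_r$ is invariant under scaling of $Y$ and is continuous wherever $Y_r>0$ [16].

A feasible allocation solves (1) if and only if there are link prices $p_l\ge0$, positive only on saturated links, such that

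$$q_r:=\sum_{l\in r}p_l=(Y_r/\psi_r)^\alpha\quad\text{whenever }Y_r>0. \tag{2}$$

For each state we fix any such prices. We call $\tau_r=q_r^{1/\alpha}$ the *delay* of path $r$. On an occupied path it is the reciprocal of the per-flow rate.

### B. Problem Formulation

The *load* $\rho$ is the minimum, over all splits of each $\lambda_j$ among $R_j$, of the largest link utilization. The *uniform load* $\bar\rho\ge\rho$ is the largest utilization under the split $\bar a_r=\lambda_j/|R_j|$, $r\in R_j$, which uniform hashing produces.

A system is *stable* if it empties in finite expected time from every state. We ask how small the load must be for myopic routing to be stable on every network.

## III. Algorithm Description

**Algorithm 1 (Myopic routing).** When a type-$j$ flow arrives in state $Y$, place it permanently on a path $r\in R_j$ that minimizes

- *price form:* $q_r(Y)$; or
- *rate form:* $\tau_r$ evaluated after adding the flow to $r$.

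Ties are broken by any rule, possibly random, that depends only on the state.

The rate form gives the new flow the highest available rate. The price form is the differential rule of [1] for the natural network cost, namely the negative $F(Y)$ of the optimal value of (1). Indeed, duality gives

$$F(Y)=\max_{p\ge0}\Big[\sum_{r:Y_r>0}Y_r\,h(q_r)-\sum_lc_lp_l\Big],\qquad h(q)=\inf_{x>0}\,[qx-U(x)]. \tag{3}$$

So $F$ is convex, and the marginal cost of an occupied path is $h(q_r)$, which increases with $q_r$.

## IV. Performance Analysis via Fluid Trajectories

### A. Informal Description

We look for a trajectory $Y(t)\approx\gamma t\,m(\gamma^{-1}\log t)$ with $m$ periodic. At first we ignore the links and record only what the flow types require.

**Definition 1.** A *pattern* with growth rate $\gamma\ge0$ consists of finitely many types, with rates $\lambda_j$ and path sets $R_j$, and smooth 1-periodic functions $a_r\ge0$, $\phi_r>0$, $\tau_r>0$. With $m_r=\phi_r\tau_r$, they must satisfy

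$$m_r'=a_r-\phi_r-\gamma m_r,\qquad \sum_{r\in R_j}a_r=\lambda_j,\qquad a_r(s)>0\Rightarrow\tau_r(s)=\min_{r'\in R_j}\tau_{r'}(s). \tag{4}$$

Writing $q_r=\tau_r^\alpha$, we define its *profile* $f$ and two constants:

$$f(u)=\sum_r\int q_r(s)\,[\phi_r(s)-\phi_r(s+u)]\,ds,\qquad V=\sum_r\int q_r\phi_r,\qquad H=\sum_r\bar a_r\int q_r .$$

Imagine copies of a pattern running at all phase offsets. If $f\ge0$, the current rates are worth more at current prices than the rates of any other phase. If $H<\varepsilon V$, they are also worth more than $\bar a/\varepsilon$. They are then α-fair in the convex hull of all these rate vectors, a region in which the uniform load is at most $\varepsilon$.

We can arrange $H\ll V$ because flows enter a path while it is cheap and cannot leave when it becomes expensive.

### B. Main Results

**Theorem 1.** *For every $\alpha\in(0,\infty)$ and $\varepsilon\in(0,1)$ there are a finite network, candidate path sets and arrival rates with $\bar\rho\le\varepsilon$ such that, under either form of Algorithm 1, the chain $Y$ is irreducible and transient. From every initial state, $|Y(t)|\to\infty$ almost surely, and $\liminf_t|Y(t)|/t>0$ with positive probability.*

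**Theorem 2.** *Every network of Section II is stable in each of the following cases.*

*(a) Each flow chooses, by any state-dependent rule, among $d$ uniformly sampled candidate paths, and $d\bar\rho<1$.*

*(b) The price form is used, each ongoing flow also reapplies it at the ticks of an independent Poisson clock of rate $\delta>0$, and $\rho<1$.*

*(c) The price form is used, $\alpha>1$, every candidate path has at most $L$ links, and $\rho<L^{-1/\alpha}$.*

Thus the network of Theorem 1 is stable with $d$ random choices for every $d<1/\varepsilon$, and unstable when flows see all their paths. The proof of Theorem 1 starts from the following fact.

**Proposition 1.** *For every $\varepsilon>0$ there are $\gamma,c>0$ and two patterns with growth rate $\gamma$: a* base pattern *with $f(u)\ge c\|u\|^2$ and $H<\varepsilon V$, and a* driver pattern *with $f'(0)=-1$.*

### C. Proof of Proposition 1

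Until the last step we take $\gamma=0$. We use the following operations.

- Taking a union of patterns adds their values of $f,V,H$.
- *Weighting* by $w>0$ multiplies $\lambda,a,\phi,m$, and hence $f,V,H$, by $w$.
- We may replace the first equation of (4) by $m_r'=\mu(a_r-\phi_r)$ for any $\mu>0$. Dividing $\tau$ and $m$ by $\mu$ and weighting by $\mu^\alpha$ restores (4) with the same $f,V,H$.

In particular, *speeding up* by an integer $n$ turns $f(u)$ into $f(nu)$ and preserves $V$ and $H$. Also, any period can be rescaled to one.

Finally, any $\tau$ and $a$ that obey the last two conditions of (4), with no $a_r$ identically zero, determine a pattern. We take for $m_r$ the positive periodic solution of $m_r'=a_r-m_r/\tau_r$.

Let $\mathcal K$ be the closure in $C^2$ of the set of profiles. It is a convex cone.

**Lemma 1.** *$\mathcal K$ contains every smooth 1-periodic $g$ with $g(0)=0$ and $g''(0)\ge0$.*

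*Proof.* **Step 1: one path.** Let $m$ be smooth, positive and periodic. For large $\mu$, put $a=1$, $\phi=1-m'/\mu$ and $\tau=m/\phi$. Weight by $\mu$ and let $\mu\to\infty$. Since $\int m^\alpha m'=0$, this shows that

$$f_m(u):=\int m(s)^\alpha\, m'(s+u)\,ds\ \in\ \mathcal K .$$

For $m=2+\cos2\pi s$, this is a positive multiple of $-\sin2\pi u$.

**Step 2: two paths.** We show that $g\in\mathcal K$ if $g(0)=0$ and $g'$ is maximal at $0$. Since then $g''(0)=0$, a $C^2$-small change lets us assume that $g'$ is constant and maximal on a neighborhood of $0$. Unless $g\equiv0$, we normalize this maximum to be $1$.

Let $x\ge0$ be smooth, supported in that neighborhood, with $\int x=1$. Use the parameter $\mu$, and put

$$a_1=e^{-\mu g}(1-g'),\qquad a_0=\lambda-a_1>0,\qquad q_0=1,\qquad q_1=1+\xi x .$$

This is a pattern because $a_1=0$ on the support of $x$. Constant prices contribute nothing to a profile, so

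$$f(u)=\xi\int x(s)[\phi_1(s)-\phi_1(s+u)]\,ds .$$

As $\xi\to0$, $\phi_1\to e^{-\mu g}$ in $C^2$. Weight by $1/(\xi\mu)$. Let $\xi\to0$, then $\mu\to0$, and then let $x$ concentrate at $0$. The profile tends to $g$.

**Step 3.** Suppose $g(0)=g''(0)=0$. Then $|g'(u)-g'(0)|\le C\|u\|^2$. For large $A$, the derivative of $g+A\sin2\pi u$ is therefore maximal at $0$, and Steps 1 and 2 give $g\in\mathcal K$. It remains to find one smooth $f\in\mathcal K$ with $f''(0)>0$.

**Step 4: $\alpha\ne1$.** Integration by parts gives

$$f_m''(0)=\tfrac12\alpha(\alpha-1)\int m^{\alpha-2}(m')^3 .$$

The integral is positive if $m$ rises steeply and falls slowly, and it changes sign under time reversal. One of these two choices works.

**Step 5: $\alpha=1$.** We use two paths, $\lambda=1$, and a long period. Let $\tau_0(t)=2|t|/3$ on $[-2^M,-1]$. Extend $\tau_0$ to a smooth positive periodic function whose derivative rises monotonically to $1$ and later falls monotonically back to $-2/3$. Thus $\int|\tau_0''|=10/3$.

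Fix nonzero smooth functions $0\le b\le1/2$ and $x\ge0$, supported in $(-2,-3/2)$ and $(-3/2,-1)$ respectively. On each block $[-2^{n+1},-2^n]$, $0\le n<M$, put

$$a_1(t)=b(2^{-n}t),\qquad \tau_1(t)=\tau_0(t)+\xi2^nx(2^{-n}t).$$

Elsewhere put $a_1=0$ and $\tau_1=\tau_0$. Let $a_0=1-a_1$. For small $\xi$ we have $\tau_r'\ge-3/4$. Evaluating $\tau_r\phi_r'=a_r-(1+\tau_r')\phi_r$ at a maximum of $\phi_r$ gives $\phi_r\le4$.

Up to a positive factor, $f''(0)$ equals

$$-\sum_r\int\tau_r\phi_r''=-\int\tau_0''(\phi_0+\phi_1)-\xi\sum_n\int 2^nx(2^{-n}t)\,\phi_1''(t)\,dt. \tag{5}$$

The first term is at least $-80/3$.

On the second half of block $n$ we have $a_1=0$, so $\phi_1(t)=C_n\varphi_\xi(2^{-n}t)$ for a function $\varphi_\xi$ independent of $n$. Here $\varphi_0(t)=|t|^{1/2}$, and $\varphi_\xi\to\varphi_0$ in $C^2$. Fix $\xi>0$ small enough that $\varphi_\xi''<0$. The arrivals in the first half of the block bound $C_n$ below by a positive constant independent of $n$ and $M$. Each block therefore adds at least a fixed positive amount to (5), which is positive for large $M$. □

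Approximating $\pm\sin2\pi u$ gives patterns $P_\pm$ with $f'(0)=\pm1$. Next, approximate $1-\cos2\pi u\ge8\|u\|^2$, and cancel the derivative at $0$ with a small multiple of $P_+$ or $P_-$. This gives a pattern $P_c$ with $f(u)\ge\|u\|^2$.

*A type with small $H/V$.* Fix $v\in(0,1)$ and let $M=2^n$ be large. In this step, constants may depend on $v$ but not on $M$. Choose smooth functions $T,b$ on $\mathbb R$ as follows:

- $T$ takes values in $[v,1]$, equals $v$ on $[-1,1]$, and equals $1$ outside $[-2,2]$;
- $b\ge0$ is supported in $[-1,1]$, and its integer translates sum to one.

Take one type with $\lambda=2$. It has $M^2$ paths with $\tau=v$ and $a=M^{-2}$. It has $M$ further paths $r=1,\dots,M$, with

$$\tau_r(s)=T(Ms-r),\qquad a_r(s)=b(Ms-r)\qquad\text{for }|s-r/M|\le\tfrac12 .$$

Arrivals occur only at the minimum delay $v$, so this is a pattern. Clearly $H\le2v^\alpha+2/M$.

On each of the $M$ further paths, $\int\phi_r=\int a_r=1/M$, and $m_r\le2/M$ because $\tau_r\le1$. Hence $\phi_r=O(1/M)$, $\phi_r'=O(1)$ and $\phi_r''=O(M)$. Also $q_r=1$ outside a set of measure $4/M$. It follows that

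$$V\ge1-O(1/M),\qquad f=O(1/M),\qquad f'=O(1),\qquad f''=O(M).$$

Add $P_+$ or $P_-$, sped up by $M$ and with weight $O(1/M)$, to make $f'(0)=0$. The bounds above persist, so for some $C>0$,

$$|f(u)|\le (C/M)\min(1,M^2\|u\|^2).$$

We also have

$$\sum_{i=0}^n\|2^iu\|^2\ge\tfrac1{16}\min(1,M^2\|u\|^2).$$

Indeed, if $M\|u\|\le1/2$, the last term suffices. Otherwise some $2^i\|u\|$ lies in $[1/4,1/2]$.

For each $i=0,\dots,n$, add $P_c$ sped up by $2^i$, with weight $32C/M$. The result satisfies

$$f(u)\ge (C/M)\|u\|^2,\qquad V\ge1-O(1/M),\qquad H\le2v^\alpha+O(n/M).$$

Choosing $v$ small and then $M$ large gives $H<\varepsilon V$.

*Adding growth.* Keep $a$ and $m$. Replace $\phi_r$ by $\phi_r-\gamma m_r$, and $\tau_r$ by $\tau_r/(1-\gamma\tau_r)$. For small $\gamma>0$ this preserves the order of the delays and gives (4). It changes $V$, $H$, and $f$ in $C^2$, by $O(\gamma)$.

Modify $P_\pm$ in the same way, and use one of them with weight $O(\gamma)$ to restore $f'(0)=0$. The profile has then changed by $O(\gamma)\|u\|^2$, so we have the base pattern. A multiple of the modified $P_-$ is the driver. □

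## V. Construction of the Network

### A. Realizing a Capacity Region

Let $\mathcal I$ be a finite set, let $\mathcal C\subset(0,\infty)^{\mathcal I}$ be compact, and let $\eta\in(0,1/4)$. For a large integer $B$, define a system $\mathcal N_B$ with paths $(i,b)$, where $i\in\mathcal I$ and $1\le b\le B$.

For a set $S$ of paths, let $k_i(S)=|\{b:(i,b)\in S\}|$. Whenever $k(S)\in[\eta B,(1-\eta)B]^{\mathcal I}$, there is a link used by exactly the paths in $S$. Its capacity is

$$c_S=\max_{\psi\in\mathcal C}k(S)\cdot\psi .$$

Given a positive state $y$ and $\phi\in\mathcal C$, put $q_{i,b}=(y_{i,b}/\phi_i)^\alpha$, and let $q_i$ be its average over $b$. We say that $y$ is *aligned* with $\phi$ if

1. $|q_{i,b}-q_i|\le\eta q_i$ for all $i,b$;
2. $\min_iq_i\ge2\eta\max_iq_i$;
3. $\phi$ maximizes $q\cdot\psi$ over $\psi\in\mathcal C$.

**Lemma 2.** *As $B\to\infty$, the α-fair rates in $\mathcal N_B$ satisfy $\max_{i,b}|\psi_{i,b}(y)-\phi_i|\to0$, uniformly over aligned pairs.*

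*Proof.* Scale $y$ so that $\max q_i=1/2$. Then $q\in[\eta,1/2]^{\mathcal I}$. Let $\psi^B$ maximize $\sum_iq_i\phi_i^\alpha U(\psi_i)$ subject to $k(S)\cdot\psi\le c_S$ for all links. These feasible sets are uniformly bounded and contain $\phi$.

Consider any convergent subsequence of $(q,\phi,\psi^B)$. The limit $q$ is also a limit of vectors $k(S)/B$, so the limit $\psi$ satisfies $q\cdot\psi\le q\cdot\phi$. Its objective value is at least that of $\phi$. The objective is strictly concave with gradient $q$ at $\phi$, so $\psi=\phi$. Hence $\psi^B-\phi\to0$ uniformly.

We now check that giving rate $\psi^B_i$ to every path $(i,b)$ is exactly α-fair. There are multipliers $p_k\ge0$, supported on tight constraints, with

$$\hat q_i:=q_i(\phi_i/\psi_i^B)^\alpha=\sum_kp_kk_i/B .$$

Put $\Pi=\sum_kp_k\ge\hat q_i$. The path prices required by (2) are

$$\hat q_i\,q_{i,b}/q_i=\hat q_i+\Pi\delta_{i,b},\qquad\text{where }|\delta_{i,b}|\le\eta\ \text{ and }\ \sum_b\delta_{i,b}=0 .$$

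For each $k$, the array $(k_i/B+\delta_{i,b})$ has entries in $[0,1]$ and integer row sums $k_i$. It is therefore a convex combination of indicators of sets $S$ with $k(S)=k$. Distribute $p_k$ among these links in the same proportions. The links are saturated, and the resulting path prices are the required ones. □

### B. A Speed-Regulating Type

The base pattern describes one trajectory, which need not attract its neighbors. We add a type, the *governor*, that resists any increase in the speed of the oscillation. The driver will push gently against it.

Let $\beta>0$ be small, and consider the arcs $I=[0,\beta]$ and $I^+=[-\beta^2,\beta+\beta^2]$ of $\mathbb R/\mathbb Z$. Choose a smooth 1-periodic $\chi$ with $\chi(0)=0$ such that

- $\chi'=-1$ on $I$;
- $-1\le\chi'\le0$ on $I^+$, and $\chi'$ is monotone on $[-\beta^2,0]$;
- $0\le\chi'\le2\beta$ outside $I^+$.

Then $|\chi|\le2\beta$. Put $g=e^\chi/2$.

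For an integer $K\ge2\gamma$ and $w>0$, let $\tau=1/(K-\gamma)$ and $W=w\tau^{-\alpha}$. The governor has two paths, both with constant delay $\tau$, and

$$\phi_1(s)=Wg(Ks),\quad \phi_0=W-\phi_1,\quad \lambda=\tau WK,\quad a_1(s)=\lambda\,(g+g')(Ks),\quad a_0=\lambda-a_1 .$$

Direct substitution verifies (4). Its profile is zero, and its value of $H$ is at most $2w$.

### C. Assembly

Fix the patterns of Proposition 1, and fix $w$ so that the base pattern satisfies $H+2w<\varepsilon V$. We then choose, in this order, $\beta$ small, $K$ large, and $\Delta>0$ small. Put

$$\kappa=\alpha w\beta K^2,\qquad \ell=2\beta/K,\qquad N=\lceil\Delta^{-2}\rceil,\qquad \zeta=\Delta^3 .$$

The *full pattern* is the union of the base pattern, the governor, and the driver with weight $\kappa\Delta/100$. Make one copy of it for each offset $o\in\{0,1/N,\dots,1-1/N\}$ and each $b\le B$. The symbol $\langle\cdot\rangle$ denotes the average over these copies.

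We use the system $\mathcal N_B$ with $\mathcal I=\{(r,o)\}$ and

$$\mathcal C=\{\Phi(\theta):\theta\in\mathbb R\}\cup\{\bar a/\varepsilon\},\qquad \Phi(\theta)_{r,o}=\phi_r(\theta+o).$$

Since $\bar a/\varepsilon\in\mathcal C$, its uniform load is at most $\varepsilon$.

Call $(y,\theta)$ *$\delta$-close* if $|y_{r,o,b}/m_r(\theta+o)-1|\le\delta$ for all coordinates. With $q_{r,o,b}=(y_{r,o,b}/\phi_r(\theta+o))^\alpha$, define

$$G(\theta,y)=\Big\langle\sum_rq_{r,o,b}\,\phi_r'(\theta+o)\Big\rangle .$$

**Lemma 3.** *There are $\eta,\delta_0>0$, independent of $\Delta$ and $B$, such that the following holds for small $\Delta$. On $\delta_0$-close pairs, $\partial_\theta G\le-c$. If such a pair also has $G=0$, then $y$ is aligned with $\Phi(\theta)$.*

*Proof.* Weighting does not change prices. We can therefore fix $\eta$ so that conditions 1 and 2 hold for all small $\delta_0$. Let

$$Q(u)=\Big\langle\sum_rq_{r,o,b}\,[\phi_r(\theta+o)-\phi_r(\theta+o+u)]\Big\rangle .$$

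As $\delta_0,\Delta\to0$, $Q$ converges uniformly in $C^2$ to the base profile $f$. We may assume $|Q''-f''|\le c$. Since $f''(0)\ge2c$,

$$\partial_\theta G=-Q''(0)-\alpha\Big\langle\sum_r q\,(\phi')^2/\phi\Big\rangle\le-c .$$

If $G=0$, then $Q-f$ and its derivative vanish at $0$. Hence $Q(u)\ge(c/2)\|u\|^2\ge0$.

Similarly, $\langle\sum_rq\,(\phi-\bar a/\varepsilon)\rangle$ is at least $V-(H+2w)/\varepsilon$, up to an arbitrarily small error, and so is positive. These two inequalities give condition 3. □

## VI. Stable Variants: Proof of Theorem 2

We use the following inequality, which underlies [3]. Suppose $\psi$ maximizes $\sum_ix_i^\alpha U(\psi_i)$ over a set containing $(1+\eta)z$, where $z>0$ and $\eta>0$. Bounding $U$ by its tangents at $(1+\eta)z_i$ gives

$$\sum_i(x_i/z_i)^\alpha(z_i-\psi_i)\le-\eta\sum_ix_i^\alpha z_i^{1-\alpha}. \tag{6}$$

Also, $p_l\le C|Y|^\alpha$ for every link. This is because a link with positive price carries some path whose rate is bounded below.

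*Part (a).* In every state, the arrival rate to path $r$ is at most $z_r=d\bar a_r$. The vector $z$ is strictly feasible. By (6), the drift of $\sum_rY_r^{1+\alpha}/z_r^\alpha$ is at most $-c|Y|^\alpha$ for large $|Y|$. Foster's criterion applies.

*Part (b).* Take initial states with $|Y(0)|=n\to\infty$. Scale space by $n$, but do not scale time. Every subsequential limit satisfies

$$y_r'=\delta(x_j\pi_r-y_r),\qquad r\in R_j,$$

where the totals $x_j=\sum_{r\in R_j}y_r$ are constant and $\pi$ gives the limiting routing fractions. A positive coordinate never returns to zero, so the support $S$ of $y$ changes only finitely often.

Consider an interval on which $S$ is fixed, and the types with $x_j>0$. Their fractions $\pi$ are supported on the cheapest paths within $S$. Moreover, for all but a vanishing amount of time before the limit, each of these types has a cheapest path in $S$. Otherwise a coordinate outside $S$ would become positive.

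Take limits of the scaled prices along such times. At each $t$ we obtain prices that satisfy (2) for $y(t)$, and for which each of these types has a cheapest path in $S$. Let $F^*(x)$ be the minimum of $F$ over states with totals $x$. By (3),

$$\frac{d}{dt}F(y)=\delta\Big[\sum_{j:x_j>0}x_j\min_{r\in R_j}h(q_r)-\sum_{r\in S}y_rh(q_r)\Big]\le-\delta\,[F(y)-F^*(x)] .$$

So $F(y(t))-F^*(x)\to0$, uniformly over $|y(0)|=1$.

Put $\Psi_j=\sum_{r\in R_j}\psi_r$ and $\Gamma(y)=\sum_j(x_j/\lambda_j)^\alpha(\lambda_j-\Psi_j(y))$. If $F(y)=F^*(x)$, Jensen's inequality shows that $\Psi(y)$ maximizes $\sum_jx_j^\alpha U(\Psi_j)$ over all feasible type rates. Since $\rho<1$, (6) gives $\Gamma(y)\le-c$ at such states with $|y|=1$.

The function $\Gamma$ is bounded and upper semicontinuous on $\{|y|=1\}$. By compactness, $\Gamma(y(t))\le-c/2$ after a fixed time. Hence $\int_0^T\Gamma(y(t))\,dt\le-1$ for some fixed $T$.

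Now let $X_j=\sum_{r\in R_j}Y_r$ and

$$\mathcal L(Y)=\sum_j\frac{X_j^{1+\alpha}}{(1+\alpha)\lambda_j^\alpha}.$$

Reselection does not change $\mathcal L$. By Dynkin's formula and Fatou's lemma, its expected change over $[0,T]$ is at most $-n^\alpha/2$ for large $n$. Foster's criterion applies.

*Part (c).* Here $h(q)=\frac{\alpha}{\alpha-1}q^{1-1/\alpha}$, so

$$h(q_r)\le\sum_{l\in r}h(p_l)\le L^{1/\alpha}h(q_r).$$

Compare with a split of load $\rho$, and use that links with positive price are saturated. In every state,

$$\sum_j\lambda_j\min_{r\in R_j}h(q_r)\le\rho\sum_lc_lh(p_l)\le\rho L^{1/\alpha}\sum_r\psi_rh(q_r). \tag{7}$$

Scale both space and time by $|Y(0)|$, and let $y$ be a fluid limit. The function $F$ is convex and Lipschitz on bounded sets. At almost every time, therefore,

$$\frac d{dt}F(y)=\sum_{r:y_r>0}h(q_r)(A_r-\psi_r),$$

where $A_r$ is the limiting arrival rate to path $r$.

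Paths with $y_r=0$ contribute nonnegative terms to the left side of (7). They contribute negligibly to its right side, since $\psi_rh(q_r)\le CY_r^b|Y|^{\alpha-1-b}$ with $b=\min(1,\alpha-1)$. Averaging (7) over short intervals gives

$$\frac d{dt}F(y)\le-(1-\rho L^{1/\alpha})\sum_r\psi_rh(q_r)\le-c|y|^{\alpha-1}.$$

Since $F(y)$ is comparable to $|y|^\alpha$, all fluid limits with $|y(0)|=1$ vanish by a common time. This implies stability by the fluid criterion [10], [17]. □

## VII. Formal Proof of Theorem 1

### A. Tracking Within One Type

Consider Lipschitz functions $y_r(\sigma)$, arrival rates $A_r(\sigma)\ge0$ summing to $\lambda_j$ within each type, and a phase $\vartheta(\sigma)$. We say that they satisfy the *dynamics at phase $\vartheta$ with error $\delta$* if, almost everywhere,

$$|y_r'-A_r+\phi_r(\vartheta)+\gamma y_r|\le\delta, \tag{8}$$

$$A_r>0\ \Rightarrow\ y_r/\phi_r(\vartheta)\le y_{r'}/\phi_{r'}(\vartheta)+\delta\quad\text{for all }r'\text{ of the same type}. \tag{9}$$

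**Lemma 4.** *Fix a pattern with $\gamma>0$. Suppose (8) and (9) hold on $[0,\sigma^*]$, $\vartheta$ is Lipschitz with $|\vartheta'-1|\le\delta$, and $y(0)=m(\vartheta(0))$. Then $|y_r-m_r(\vartheta)|\le C\delta$ on $[0,\sigma^*]$, where $C$ depends only on the pattern.*

*Proof.* Consider one type, with path set $R$, and put $z_r=y_r-m_r(\vartheta)$. Then

$$z_r'=A_r-a_r(\vartheta)-\gamma z_r+O(\delta).$$

If $A_r>0$ and $a_{r'}(\vartheta)>0$, then (4) and (9) give

$$z_r/\phi_r\le z_{r'}/\phi_{r'}+\delta. \tag{10}$$

For a large constant $\Lambda$, put $d_n=\Lambda^{|R|+1-n}\delta$ and

$$D=\max_{S\subseteq R}\Big(\sum_{r\in S}z_r-\sum_{n\le|S|}d_n\Big)\ge0 .$$

For a maximizing $S$, we have $z_r\ge d_{|S|}$ for $r\in S$, and $z_{r'}\le d_{|S|+1}$ for $r'\notin S$. For large $\Lambda$, every such pair violates (10). Therefore either $\sum_SA_r=0$ or $\sum_Sa_r=\lambda$. In both cases $\sum_S(A_r-a_r)\le0$.

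It follows that $D'\le-\gamma D+O(\delta)$. So $D=O(\delta)$, and every $z_r\le O(\delta)$. Summing the equations for $z_r$ gives $\sum_rz_r=O(\delta)$, which supplies the lower bounds. □

### B. Persistence of the Oscillation

**Proposition 2.** *The parameters $\beta,K,\Delta$ can be chosen so that the following holds for every $B$. Let $y$ be locally Lipschitz, with $y_{r,o,b}(0)=m_r(o)$. Suppose that, whenever $(y(\sigma),\theta)$ is $\delta_0$-close and $G(\theta,y(\sigma))=0$, every copy satisfies (8) and (9) at phase $\theta+o$ with error $\zeta$. Then for every $\sigma\ge0$, $y(\sigma)$ is $\delta_0$-close to some phase.*

*Proof.* Constants in $O(\cdot)$ do not depend on $\beta$, $K$ or $\Delta$. Constants in $O_*(\cdot)$, and the terms $o(\Delta)$, refer to $\Delta\to0$ with $\beta$ and $K$ fixed.

For $\sigma<0$, let every copy follow its pattern exactly, and put $e(\sigma)=0$. For $\sigma\ge0$, we construct a continuous root $\theta(\sigma)=\sigma+e(\sigma)$ of $G(\theta,y(\sigma))=0$.

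Assume that this root exists and is $\delta_0$-close on $[0,\sigma^*]$, and that

$$|e(s)-e(s')|\le\Delta\qquad\text{for }s,s'\le\sigma^*\text{ with }|s-s'|\le\ell. \tag{11}$$

We will strictly improve both the closeness and (11). Step 4 also supplies the root at $\sigma=0$.

**Step 1: the base pattern and the driver.** Put $\vartheta(\sigma)=\sigma+\int_{\sigma-1}^\sigma e$. By (11), both $|\vartheta'-1|$ and $|\theta-\vartheta|$ are at most $K\Delta/\beta$. Apply Lemma 4 to each copy at phase $\vartheta+o$, first dividing the driver by its weight. It shows that $(y,\theta)$ is $O_*(\Delta)$-close.

For the base pattern and the driver, the relative deviations are at most $C_0K\Delta/\beta$, with $C_0$ independent of $\beta$ and $K$. An exact pattern, averaged over all offsets, contributes $-f'(0)$ to $G$. This is zero for the base pattern and $\kappa\Delta/100$ for the weighted driver.

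Since $\kappa=\alpha w\beta K^2$, we can choose $K$ large enough, given $\beta$, that these two patterns together contribute

$$\kappa\,[\Delta/100+O(\beta\Delta)]. \tag{12}$$

**Step 2: the governor's equation.** Fix $s_0\in[0,\sigma^*]$. Consider times $s\le\sigma^*$ with $|s-s_0|\le\ell$, and put $\tilde e(s)=e(s)-e(s_0)$. Then $|\tilde e|\le\Delta$.

For one copy of the governor, define its *position* $x$ and its *deviation* $\nu$ by

$$x(s)=K(s+e(s_0)+o),\qquad y_1(s)=\tau W\,[\,g(x(s))-K\nu(s)/2\,].$$

Step 1 gives $\nu=O_*(\Delta)$. Summing (8) over the two paths gives $y_0+y_1=\tau W+O_*(\zeta)$.

Put $\omega=-2g'(x)$. Then $\omega=O(1)$ everywhere, $\omega=1+O(\beta)$ on $I$, and $\omega=O(\beta)$ outside $I^+$. Expanding $g(x+K\tilde e)$ in (8) gives

$$\nu'=2\,(g+g'-A_1/\lambda)-(K-\gamma)\,\omega\tilde e-\gamma\nu+o(\Delta). \tag{13}$$

The same expansion gives

$$\frac{y_1}{\phi_1(\theta+o)}-\frac{y_0}{\phi_0(\theta+o)}=-\frac{\tau K(\nu-\omega\tilde e)}{2g(1-g)}+o(\Delta). \tag{14}$$

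Call the first term on the right of (13) the *control*. By (9) and (14), it has three properties.

- If $\nu>\omega\tilde e+o(\Delta)$, then $A_1=\lambda$, and the control is at most $-1/2$.
- If $\nu<\omega\tilde e-o(\Delta)$, then $A_1=0$, and the control equals $2g(1+\chi')\ge0$.
- If $x\in I$, then $g+g'=0$, so the control is at most $0$.

**Step 3: bounds on the deviations.** Let $s\ge s_0$. A control bounded away from zero removes a deviation of size $O_*(\Delta)$ in time less than $\sqrt\Delta$. Thus

$$\nu(s)\le\sup_{[s-\sqrt\Delta,\,s]}\omega\tilde e+o(\Delta).$$

If $\chi'(x(s))\ge-1+\beta$, the corresponding lower bound with the infimum also holds. In particular, $\nu=O(\beta\Delta)$ outside $I^+$.

Let $x_-\in[-\beta^2,0]$ be a point where $\chi'=-1+\beta$. Both bounds apply on $[-\beta^2,x_-]$. After passing $x_-$, a copy leaves $I^+$ within time $\ell-\sqrt\Delta$.

During this passage the control can only move $\nu$ toward $\omega\tilde e$, up to $o(\Delta)$. By Gronwall's inequality, $\nu=O(\Delta)$ throughout $I^+$. The other terms of (13) therefore change $\nu$ by only $O(K\ell\Delta)=O(\beta\Delta)$.

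Since $\omega=1+O(\beta)$ on $[x_-,\beta]$, every copy with $x(s)\in I$ satisfies

$$\inf_{[s-\ell,\,s]}\tilde e-O(\beta\Delta)\ \le\ \nu(s)\ \le\ \sup_{[s-\sqrt\Delta,\,s]}\tilde e+O(\beta\Delta). \tag{15}$$

If a copy stays in $I$ during $[s',s]$, where $s'\ge s_0$, the third property of the control gives

$$\nu(s)\le\nu(s')+O(\beta\Delta). \tag{16}$$

**Step 4: the phase equation.** By (14), one governor copy contributes to $G$ the term

$$\alpha wK^2\,\frac{\omega(\nu-\omega\tilde e)}{4g(1-g)}+o(\Delta).$$

Here $4g(1-g)=1+O(\beta)$. The positions of the copies are equally spaced, with gaps at most $K/N$. So a fraction $\beta+o(1)$ of them lies in $I$. Let $\bar\nu(s)$ be their average deviation.

The copies in $I^+\setminus I$ form a fraction $O(\beta^2)$. Outside $I^+$ we have $\omega(\nu-\omega\tilde e)=O(\beta^2\Delta)$. Hence the governor's total contribution is $\kappa[\bar\nu-\tilde e+O(\beta\Delta)]$. Adding (12) and using $G=0$ gives

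$$\tilde e(s)=\bar\nu(s)+\Delta/100+O(\beta\Delta),\qquad s\ge s_0. \tag{17}$$

At time $0$ the state is exactly that of the pattern. The same expansion, about phase $0$ and with $\nu=0$, gives

$$G(u,y(0))=\kappa[\Delta/100-u+O(\beta\Delta)]\qquad\text{for }|u|\le\Delta .$$

For small $\beta$ there is thus a root $e(0)\in(0,\Delta/50)$. This starts the construction.

**Step 5: $e$ rises slowly.** Put $\ell_0=\beta^2/K$. For $s\in[s_0,s_0+\ell_0]$, the sets of copies in $I$ at times $s_0$ and $s$ differ in a proportion $O(\beta)$. By (16), $\bar\nu(s)\le\bar\nu(s_0)+O(\beta\Delta)$. Using (17) at both times gives $\tilde e(s)\le O(\beta\Delta)$.

By (15), every copy in $I$ at time $s_0+\ell_0$ then has $\nu\le O(\beta\Delta)$.

Let $E\ge0$ be the maximum of $\tilde e$ on $[s_0,s_0+\ell/4]\cap[0,\sigma^*]$, attained at $s$. If $s\le s_0+\ell_0$, then $E\le O(\beta\Delta)$.

Otherwise, at least half of the copies in $I$ at time $s$ have been in $I$ since time $s_0+\ell_0$. By (16), these have $\nu\le O(\beta\Delta)$. By (15), the rest have $\nu\le E+O(\beta\Delta)$. So (17) gives

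$$E\le E/2+\Delta/100+O(\beta\Delta).$$

For small $\beta$, in both cases $E\le\Delta/40$. Allowing for the jump at time $0$, the function $e$ rises by at most $4\Delta/40+\Delta/50<\Delta/8$ over any interval of length at most $\ell$.

**Step 6: $e$ falls little.** For small $\beta$, (15) and (17) give

$$e(s)>\inf_{[s-\ell,\,s]}e\qquad\text{for every }s\in[0,\sigma^*].$$

Apply this at a minimizer of $e$ on $[s_0,s]$. It shows that

$$e(s)\ge\inf_{[s_0-\ell,\,s_0]}e\ge e(s_0)-\Delta/8,$$

where the last inequality is Step 5. The same argument with $s_0=0$ shows that $e\ge0$, which covers intervals that start at negative times.

Thus (11) holds with $\Delta/8$ in place of $\Delta$. For small $\Delta$, Step 1 also improves the closeness to $\delta_0/2$. Since $\partial_\theta G\le-c$, the implicit function theorem continues the root beyond $\sigma^*$, with both assumptions intact. The construction therefore extends to all times. □

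### C. Proof of Theorem 1

*The network.* Fix the parameters of Proposition 2. The states that are $\delta_0$-close to a root of $G$ form a compact set $\mathcal A$ of positive vectors. By Lemmas 2 and 3, we can fix $B$ so that on $\mathcal A$ the α-fair rates differ from $\Phi(\theta)$ by an arbitrarily small multiple of $\zeta$.

Put $\bar c=2\max_Sc_S$. Add to each path $r$ a private link of capacity $\bar c$. Add an auxiliary type, of rate $\lambda_0\le\varepsilon\bar c/2$, whose only path is that private link. The uniform load remains at most $\varepsilon$.

To obtain a graph, represent the links by disjoint edges, and give each non-auxiliary type a new source and destination. Join the edges of each path in a fixed order, using private connecting links of capacity $\bar c$. The connecting links are never saturated.

Since $\psi_r\le\bar c/2$, the only effect of $Z_r$ auxiliary flows is to add a term to the objective for the other rates. Up to terms independent of the rates, it is $Z_r^\alpha U(\bar c-\psi_r)$. Hence those rates are continuous in $(y,Z)$ at every point of $\mathcal A\times\{0\}$.

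*Escape.* Start at a large time $t_0$, with $Y_{r,o,b}(t_0)=\lceil\gamma t_0m_r(o)\rceil$ and no auxiliary flows. Put

$$\sigma=\gamma^{-1}\log(t/t_0),\qquad \hat y=Y(t)/(\gamma t).$$

Let $A_r$ be the arrival rate to path $r$ in the current state. For each non-auxiliary path,

$$d\hat y_r=(A_r-\psi_r(Y)-\gamma\hat y_r)\,d\sigma+d\mathcal M_r,$$

where $\mathcal M_r$ is a martingale. Jump rates are bounded, and a jump at time $t$ has size $1/(\gamma t)$. Doob's inequality therefore gives $\mathbb E\sup_t\mathcal M_r(t)^2\le C/t_0$.

Let $y$ be $\hat y$ minus the martingale and minus the initial rounding error. With probability tending to one as $t_0\to\infty$, both of the following hold:

- $\sup_\sigma|y-\hat y|$ is below any prescribed tolerance;
- $Z_r(t)\le2\lambda_0t$ for all $r$ and all $t\ge t_0$.

Choose $\lambda_0$ small and then $t_0$ large. On this event, whenever $y(\sigma)\in\mathcal A$, the actual rates are as close to $\Phi(\theta)$ as we require. This remains true after one more flow is added.

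All non-auxiliary paths are then occupied, so their delays equal $Y_r/\psi_r$, whichever link prices were chosen. Both forms of Algorithm 1 therefore satisfy (8) and (9) with error $\zeta$.

By Proposition 2, $y$ stays bounded away from zero for all time. So $\liminf_t|Y(t)|/t>0$ with positive probability.

*Irreducibility.* Departures lead from any state to the empty state. Conversely, take a state without auxiliary flows. We can add a flow to any chosen path $r$ as follows.

Let $Z$ auxiliary flows arrive at the private link of every other path of the same type. Those paths then have price at least $(Z/\bar c)^\alpha$, before and after a new flow joins. The price of $r$ is bounded independently of $Z$, because its links carry no auxiliary flows. For large $Z$, the next arrival of this type chooses $r$. The auxiliary flows may then depart.

Each of these transitions has positive rate. Repeating them, and adding auxiliary flows at the end, reaches every state.

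The chain is thus irreducible and escapes to infinity with positive probability, so it is transient. It follows that $|Y(t)|\to\infty$ almost surely. The starting state above is reachable from every state, which gives linear growth with positive probability. □

## VIII. Concluding Remarks

The guarantee of [1], which holds on every topology for fixed-rate flows, has no counterpart for elastic flows under any finite α. The obstacle is permanent assignment. In the worst case, cheapest-path routing supports no positive fraction of capacity when flows never move. It supports the whole capacity region when they reselect paths at any positive rate. This gives a stability reason for flowlet switching [18], to the extent that flowlet boundaries behave like the clocks in Theorem 2(b).

Our counterexamples are very large, have unequal capacities, and use prescribed path sets. For α > 1, Theorem 2(c) shows that they must contain paths of at least $\varepsilon^{-\alpha}$ links. We do not know whether this exponent is sharp, or whether instability can occur in a FatTree. Max-min fairness, the limit α → ∞, is not covered by our results.
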